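# Minimax Rates for Distribution Estimation with Small Residuals: The Limits of Concomitants and Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find how accurately $P(Y\le a)$ can be estimated from $n$ Monte Carlo observations of $Y=S(X)+\epsilon$, when $S$ and the distribution of $X$ are known and regular near the level $a$. Suppose that $\mathrm E[\epsilon^2]\le\sigma^2\le1$ and that the conditional distribution function of $\epsilon$ has two bounded derivatives in $X$. The minimax mean square error then has order $\sigma/n$ for $\sigma\ge n^{-1/5}$, order $\sigma^{24/19}n^{-18/19}$ for $n^{-5/6}\le\sigma\le n^{-1/5}$, and order $\sigma^2n^{-1/3}$ for smaller $\sigma$, for any fixed number of covariates. Unbiased estimates cannot improve on the order $\sigma/n$. For one uniform covariate, $S(x)=x$ and $\sigma\ge1/n$, concomitants of order statistics have worst-case error of exactly that order. We also give the minimax rate for every Hölder exponent and every moment order $p\ge2$, apart from a logarithmic gap on two critical curves. It is attained without knowledge of $\sigma$ or $p$.

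2020 *Mathematics Subject Classification: 65C05, 62G05, 62C20*

**Keywords:** Concomitants of Order Statistics, Control Variates, Minimax Lower Bounds

## 1. Introduction

The subject of this article is the best possible accuracy for estimating a probability $F_Y(a)$ in a simulation whose output is close to a known function of some covariates. Following Hesterberg's *Multivariate Extensions of Nonlinear Control Variates and Concomitants of Order Statistics*, we write

$$Y=S(X)+\epsilon, \tag{1.1}$$

where $X\in\mathbf R^d$ has a known distribution and the residual $\epsilon$, which may depend on $X$, has small size $\sigma$. We take $S$ to be fixed in advance, so that $F_S(a)=P(S(X)\le a)$ is available by numerical integration.

Hesterberg gives the asymptotic variance of the univariate concomitants estimate when the conditional distribution function of $\epsilon$ is twice differentiable in $X$. He regards its first term, $n^{-1}\mathrm E[\mathrm{Var}(I(Y\le a)|X)]$, as inherent in the problem. For small residuals this term typically has order $\sigma/n$, the rate that Do and Hall (1992) found for concomitants in the bootstrap.

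We determine how far this rate can be improved. With two bounded derivatives, $\mathrm E[\epsilon^2]\le\sigma^2$, and the regularity condition (A) below, the minimax mean square error has order

$$\begin{cases}\sigma/n, & n^{-1/5}\le\sigma\le1,\\ \sigma^{24/19}n^{-18/19}, & n^{-5/6}\le\sigma\le n^{-1/5},\\ \sigma^2n^{-1/3}, & \sigma\le n^{-5/6}.\end{cases} \tag{1.2}$$

Thus $\sigma/n$ is optimal only when $n$ is at least of order $\sigma^{-5}$. In the middle range it can be multiplied by $(n\sigma^5)^{1/19}$, and by nothing of smaller order. If $\mathrm E[\epsilon^4]\le\sigma^4$, the factor becomes $(n\sigma^5)^{1/5}$ for all $\sigma\le n^{-1/5}$.

Section 2 gives the lower bounds, Section 3 an estimate that attains them, and Section 4 the comparison with concomitants. All proofs are in the appendix.

## 2. Lower Bounds

We first describe the model, then the rate, and then the bound. Call a function *smooth* if it has bounded derivatives of every positive order. The following condition on the known part of (1.1) is assumed throughout. It says that the level sets of $S$ move smoothly near $a$.

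**(A)** $S$ is smooth. For some $r>0$ there are a random element $V$, a function $\Phi(s,V)\in\mathbf R^d$ and a bounded function $J(s,V)\ge0$, both smooth in $s\in[a-r,a+r]$ uniformly in $V$, such that $S(\Phi(s,V))=s$, $\mathrm E[J(a,V)]>0$, and for all bounded measurable $\psi$,

$$\mathrm E[\psi(X)I(|S(X)-a|\le r)]=\int_{a-r}^{a+r}\mathrm E[\psi(\Phi(s,V))J(s,V)]\,ds.$$

This holds for $X\sim U(0,1)$, $S(x)=x$ and $0<a<1$. It holds for nonsingular normal $X$ and nonconstant linear $S$. By a partition of unity and the implicit function theorem, it also holds for smooth $S$ when $\nabla S\ne0$ on $\{S=a\}$ and $X$ has a smooth compactly supported density that is positive somewhere on that set.

The unknown part of (1.1) is $Q(t|x)=P(\epsilon\le t|X=x)$. Fix $\beta>0$, $L>0$ and $2\le p<\infty$, and put $\ell=\lceil\beta\rceil-1$. Let $\mathcal P_\sigma$ be the class of models satisfying the next two conditions.

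**(B)** For every $t$, the derivatives of $Q(t|\cdot)$ on $\mathbf R^d$ of orders $1,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are Hölder continuous with exponent $\beta-\ell$ and constant $L$.

**(C)** $\mathrm E|\epsilon|^p\le\sigma^p$.

The case $\beta=p=2$ is a quantitative form of Hesterberg's assumptions on the residual. Positive constants $c$ and $C$ may depend on $a,\beta,L,p,S$ and the distribution of $X$, but never on $n$, $\sigma$ or the member of $\mathcal P_\sigma$.

Let

$$q=\frac{p\beta}{\beta+1},\qquad G(t)=\min\{1,(\sigma/t)^q\},\qquad t_1=\min\{1,\sigma^{p/(p+\beta+1)}\},\qquad \Delta=t_1^{\beta+1},$$

and define

$$\rho=\max_{0<t\le t_1}\ \min\left\{tG(t),\ \ t\Big(\frac{G(t)}n\Big)^{\beta/(2\beta+1)},\ \ \Big(\frac{tG(t)}n\Big)^{1/2}\right\}. \tag{2.1}$$

A residual of size $t$ changes $I(Y\le a)$ only if $S(X)$ is within $t$ of $a$. Large residuals are rare, but they may be concentrated in just that region, and $G(t)$ bounds the order of their conditional probability there. The three terms in (2.1) are the errors from ignoring such residuals, from smoothing them over neighboring values of $S(X)$, and from counting those that cross $a$.

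For $\sigma\le1$ the value of $\rho^2$ is as follows.

| Range of $q$ | Range of $\sigma$ | $\rho^2$ |
|---|---|---|
| $q\le1$ | all | $\min\{\Delta/n,\ \Delta^2\}$ |
| $q>1$ | $\sigma\ge n^{-1/(2\beta+1)}$ | $\sigma/n$ |
| $1<q<2+1/\beta$ | $n^{-1/p-1/(\beta+1)}\le\sigma\le n^{-1/(2\beta+1)}$ | $(\sigma^q/n)^{(2\beta+2)/(2\beta+1+q)}$ |
| $1<q<2+1/\beta$ | $\sigma\le n^{-1/p-1/(\beta+1)}$ | $\sigma^2n^{2/p-2\beta/(\beta+1)}$ |
| $q\ge2+1/\beta$ | $\sigma\le n^{-1/(2\beta+1)}$ | $\sigma^2n^{-2\beta/(2\beta+1)}$ |

When $\beta=p=2$ we have $q=4/3$, and the table reduces to (1.2).

**Theorem 1**

Assume (A), and let $n\ge1$ and $0<\sigma\le1$. Let the covariate vectors $X_1,\dots,X_n$ have any fixed joint distribution under which each is distributed as $X$. Given the covariates, let the residuals be independent with distributions $Q(\cdot|X_i)$. Then every estimate $\hat F$ satisfies

$$\sup_{\mathcal P_\sigma}\mathrm E[(\hat F-F_Y(a))^2]\ge c\rho^2. \tag{2.2}$$

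If $\hat F$ is unbiased throughout $\mathcal P_\sigma$, then also

$$\sup_{\mathcal P_\sigma}\mathrm{Var}(\hat F)\ge c\sigma/n. \tag{2.3}$$

The bound (2.2) covers every way of matching a sample to Quasi-Monte Carlo points. It holds even if the covariates are generated at randomized Quasi-Monte Carlo or Latin hypercube points, so that no matching is needed. It does not cover importance sampling, which changes the distribution of $X$.

Some smoothness is needed to reach $\sigma/n$ at all. If $p=2$ and $\beta<1$, then $\Delta/\sigma\to\infty$ as $\sigma\to0$, so no estimate has error $O(\sigma/n)$ uniformly over $n\ge1/\Delta$.

Blanchet, Chen, Lu and Ying (2023) give minimax rates for regression-adjusted control variates when the target is a moment of a smooth function. Mou, Wainwright and Bartlett (2022) show that the finite-sample risk for a linear functional can exceed its asymptotic efficiency bound. We know of no earlier determination of the joint dependence on $n$ and $\sigma$ in the present model.

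## 3. Smoothed Control Variates

The simplest control variate estimate of $F_Y(a)$ adds to $F_S(a)$ the average of $I(Y\le a)-I(S(X)\le a)$; see Hesterberg and Nelson (1998), and Angelopoulos et al. (2023) for the same device with machine learning predictions. It is unbiased, as are nonlinear control variates fitted on separate observations, so (2.3) applies to them. To do better we must accept some bias.

The idea of doing so is not new. Chambers and Dunstan (1986) pool residuals across covariate values, and Giles, Nagapetyan and Ritter (2015) smooth the indicator function in differences of coupled simulations. Here the amount of smoothing depends on the size of the residual. Each size poses a density estimation problem in which the density may be very small, and the first two terms of (2.1) correspond to the rates of Patschkowski and Rohde (2016) for such problems.

Choose the units of $Y$ so that (A) holds with $r=2$ and the density of $T=S(X)-a$ is bounded away from zero on $[-2,2]$. Fix a bounded kernel $K$, supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell$. Write $K_h(x)=K(x/h)/h$ and $\gamma=\beta/((\beta+1)(2\beta+1))$.

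`Algorithm:`

`Set aside` $\lfloor n/2\rfloor$ `observations. Let` $N(t)$ `be the number of them with` $|\epsilon|\ge t$.

`Let` $\hat h(t)=n^{-1/(\beta+1)}(N(t)+1)^\gamma$ `and` $u=\sup\{t>0:t\le\hat h(t)\}$.

`For each remaining observation compute`

$$Z^+=\int_0^uI(\epsilon>t)K_{\hat h(t)}(T+t)\,dt+I(T\le-u,\ Y>a),$$

$$Z^-=\int_0^uI(\epsilon\le-t)K_{\hat h(t)}(T-t)\,dt+I(T\ge u,\ Y\le a).$$

`Return` $\tilde F=F_S(a)+\overline{Z^-}-\overline{Z^+}$.

For $\beta=2$ we may use the uniform kernel, and $\hat h(t)=n^{-1/3}(N(t)+1)^{2/15}$. The algorithm uses neither $\sigma$, $p$ nor $L$, and the covariates enter only through $S(X)$.

**Theorem 2**

Assume (A), let $0<\sigma\le1$, and let the $n\ge2$ observations be independent. If $q\ne1$ and $q\ne2+1/\beta$, then

$$\sup_{\mathcal P_\sigma}\mathrm E[(\tilde F-F_Y(a))^2]\le C\rho^2. \tag{3.1}$$

At the two excluded values of $q$, the bound holds with an extra factor $\log^2(e/\sigma)$.

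Theorems 1 and 2 together determine the minimax rate, except for the logarithmic gap at those two values, which we do not close. When $\beta=2$ the only exceptional moment order is $p=15/4$. Every larger $p$ gives the rate $\min\{\sigma/n,\ \sigma^2n^{-4/5}\}$.

### 3.1 Exact Regression Functions

One might expect a further gain when $S$ is known to be the true regression function. There is none in the first two ranges of (1.2).

**Theorem 3**

Assume (A), let $\beta=p=2$ and $0<\sigma\le1$, and let the $n\ge2$ observations be independent. Over the members of $\mathcal P_\sigma$ with $\mathrm E[\epsilon|X]=0$, the minimax mean square error lies between constant multiples of $\min\{\rho^2,\sigma^{12/5}\}$. Every such member satisfies

$$|F_Y(a)-F_S(a)|\le C\sigma^{6/5}. \tag{3.2}$$

The minimum equals $\rho^2$ for $\sigma\ge n^{-5/6}$ and $\sigma^{12/5}$ otherwise. Hence a simulation with fewer than $\sigma^{-6/5}$ observations improves the worst-case error of $F_S(a)$ by at most a constant factor.

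## 4. Concomitants of Order Statistics

We now compare these rates with the univariate concomitants procedure (David 1973, Efron 1990, Do and Hall 1992). Let $X\sim U(0,1)$, $S(x)=x$ and $0<a<1$. Write $\xi_i=(i-.5)/n$, and let $\epsilon_{[i]}$ be the residual belonging to the order statistic $X_{(i)}$. The estimate is

$$\hat F_{\rm con}=n^{-1}\sum_{i=1}^nI(\xi_i+\epsilon_{[i]}\le a). \tag{4.1}$$

Hesterberg's variance formula is a limit for a fixed model. For the comparison we need a statement that is uniform in the model.

**Theorem 4**

In this setting, with independent observations, $\beta=2$, $p\ge2$ and $1/n\le\sigma\le1$,

$$c\sigma/n\le\sup_{\mathcal P_\sigma}\mathrm E[(\hat F_{\rm con}-F_Y(a))^2]\le C\sigma/n. \tag{4.2}$$

In this range, therefore, concomitants attain the minimax rate if and only if $n\sigma^5$ is bounded away from zero. Each residual in (4.1) is used at one quantile only. When $n\sigma^5$ is small, its conditional distribution is nearly constant over a much wider window, and $\tilde F$ takes advantage of this.

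## Appendix: Proofs of Theorems 1–4

Put

$$w(t)=G(t)^{1/\beta},\qquad \bar h(t)=(G(t)/n)^{1/(2\beta+1)},\qquad h_0=n^{-1/(\beta+1)},\qquad \tau=\sigma n^{1/p}.$$

The function $w$ is nonincreasing, with $w(t_1)=t_1$ and $w(\tau)=h_0$. Since $\bar h^{2\beta+1}=w^\beta h_0^{\beta+1}$, the value $\bar h(t)$ lies between $w(t)$ and $h_0$.

### The rate

Call a triple $(t,h,b)$ of positive numbers *admissible* if

$$t\le h\le w(t),\qquad b\le h^\beta,\qquad nb^2h\le G(t). \tag{A.1}$$

This requires $t\le t_1$. For such $t$, the largest $b$ is obtained when $h$ is the point of $[t,w(t)]$ nearest to $\bar h(t)$, and equals $\min\{G(t),\bar h(t)^\beta,(G(t)/(nt))^{1/2}\}$. Therefore

$$\rho=\max\{tb:(t,h,b)\text{ admissible}\}. \tag{A.2}$$

To verify the table, let $\sigma\le1$. All three terms of (2.1) increase for $t\le\sigma$. For $t\ge\sigma$ they are powers of $t$, with exponents $1-q$, $1-q\beta/(2\beta+1)$ and $(1-q)/2$. If $q\le1$ the maximum is at $t=t_1$, where $h=t_1$ is forced. If $q\ge2+1/\beta$ it is at $t=\sigma$.

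In the remaining case the second term increases and the others decrease. The second reaches the first at $t=\tau$, and reaches the third at $t_2=(\sigma^q/n)^{1/(2\beta+1+q)}$. So the maximum is at $\max\{\sigma,\min(\tau,t_2)\}$. This point is at most $t_1$: if $t_1\ge h_0$ then $t_1\ge\bar h(t_1)$, so $t_1\ge t_2$, and if $t_1<h_0$ then $t_1>\tau$. Substitution gives the table.

The units of Section 3 are obtained by decreasing $r$ and multiplying $Y$, $S$ and $a$ by a constant $\kappa\ge1$. This preserves (B) and replaces $\sigma$ by $\kappa\sigma$. If $(t,h,b)$ is admissible for $\kappa\sigma$, then $(t/\kappa,h,b)$ is admissible for $\sigma$, so $\rho$ increases by at most the factor $\kappa$. For Theorems 1–3 we may therefore work in those units, proving the lower bounds for $\sigma\le1$ and the upper bounds for all $\sigma>0$. The density $f$ of $T$ is then bounded above and below on $[-2,2]$.

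### Proof of Theorem 1

Fix a smooth $\phi$ with $I_{[-1/2,1/2]}\le\phi\le I_{[-1,1]}$. Let $(t,h,b)$ satisfy the first two conditions of (A.1), and write $w=w(t)$. For $0\le\theta\le1$ and a small constant $c_0$, put

$$v_\theta(x)=c_0w^\beta\phi\big(x/(2w)\big)+\theta c_0b\,\phi(x/h).$$

Given $X$, let $\epsilon=t$ with probability $v_\theta(T)$, and let $\epsilon=0$ otherwise.

We have $v_\theta\le2c_0w^\beta\le1/2$. Since $b\le h^\beta$ and $h\le w\le1$, the derivatives of $v_\theta$ through order $\ell$, and the Hölder constant of the last, are at most $Cc_0$. As $S$ is smooth, (B) holds for small $c_0$. So does (C), because

$$\mathrm E|\epsilon|^p\le Cc_0t^pw^{\beta+1}\le Cc_0\sigma^p.$$

The value $F_\theta$ of $F_Y(a)$ in this model satisfies

$$F_0-F_\theta=\theta c_0b\int_{-t}^0\phi(x/h)f(x)\,dx\ge c\,\theta tb. \tag{A.3}$$

Wherever $v_1\ne v_0$ we have $v_0=c_0w^\beta$. With the convention $0/0=0$, it follows that

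$$\mathcal I:=n\,\mathrm E\left[\frac{(v_1(T)-v_0(T))^2}{v_0(T)(1-v_0(T))}\right]\le\frac{Cc_0nb^2h}{G(t)}. \tag{A.4}$$

Condition on the covariates, and bound the Kullback–Leibler divergence of each residual by its chi-square divergence. This shows that the divergence of the whole sample at $\theta=1$ from that at $\theta=0$ is at most $\mathcal I$, whatever the dependence among the covariates.

For an admissible triple and small $c_0$ we have $\mathcal I\le1$. If two distributions have divergence at most one and their parameters differ by $\delta$, every estimate has mean square error at least an absolute constant times $\delta^2$ under one of them (Le Cam's method; Tsybakov 2009, Theorem 2.2). Now (A.2) and (A.3) give (2.2).

For (2.3) take $t=h=\sigma$ and $b=\sigma^\beta$, so that $G(t)=1$. The likelihood ratio against $\theta=0$ is a polynomial in $\theta$ with bounded coefficients, and the score at zero has mean zero and variance $\mathcal I$. Differentiating $\mathrm E_\theta[\hat F]=F_\theta$ at zero and applying the Cauchy–Schwarz inequality gives

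$$\mathrm{Var}_0(\hat F)\ge\frac{(c\sigma b)^2}{Cnb^2\sigma},$$

which is (2.3). ∎

### Proof of Theorem 2

We have $F_Y(a)=F_S(a)+D^--D^+$, where

$$D^+=P(T\le0,\ Y>a),\qquad D^-=P(T>0,\ Y\le a).$$

We bound the error of $\overline{Z^+}$ as an estimate of $D^+$. The argument for $Z^-$ is its mirror image.

**Densities of the tails.** Let $m(t)=P(|\epsilon|\ge t)$. Markov's inequality gives $m(t)\le w(t)^{\beta+1}$, and in particular $m(t_1)\le\Delta$. By (A), the measure $P(T\in dx,\ \epsilon>t)$ has density

$$g_t(x)=\mathrm E\big[\{1-Q(t|\Phi(a+x,V))\}J(a+x,V)\big]$$

on $[-2,2]$. By (B) and the chain rule, these functions have uniformly bounded Hölder norms of order $\beta$. For $0<s\le1$, (A) also gives

$$D^+=\int_0^sg_t(-t)\,dt+P(T\le-s,\ Y>a), \tag{A.5}$$

and the last probability is at most $P(\epsilon>s)$.

Average $g_t$ against a bounded one-sided kernel of bandwidth $h\le1/2$ that reproduces polynomials of degree $\ell$. Taylor's theorem gives $g_t(x)\le Cm(t)/h+Ch^\beta$. Taking $h=m(t)^{1/(\beta+1)}/2$ yields

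$$\sup g_t\le Cm(t)^{\beta/(\beta+1)}\le CG(t). \tag{A.6}$$

(If $m(t)=0$ then $g_t=0$.) When $\beta=2$ we also have $|g_t'|\le\sup g_t/h+Ch$, and so

$$\sup|g_t'|\le Cm(t)^{1/3}. \tag{A.7}$$

Both arguments work on any interval of length at least one.

**The bandwidths.** Let

$$\Lambda=\sup_{t>0}\max\left\{\frac{N(t)+1}{nm(t)+1},\ \frac{nm(t)+1}{N(t)+1}\right\}.$$

Every moment of $\Lambda$ is bounded, uniformly in $n$ and the model. Ratio bounds of this kind are classical (Wellner 1978), and we include the short argument.

By the quantile transformation we may write $N(t)=B(m(t))$, where $B(v)$ counts how many of $\lfloor n/2\rfloor$ independent uniform variables are at most $v$. Put $k_j=\min(2^j,n)$ and $B_j=B(k_j/n)$ for $0\le j\le\lceil\log_2n\rceil$. By monotonicity,

$$\Lambda\le3\max_j\max\{(B_j+1)/k_j,\ k_j/(B_j+1)\}.$$

The variable $B_j$ is binomial with mean between $k_j/3$ and $k_j/2$. For $z\ge6$, Chernoff's bounds give

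$$P(B_j+1>zk_j)\le e^{-zk_j/2},\qquad P(B_j+1<k_j/z)\le e^{-k_j/24}I(k_j>z).$$

Summing over $j$ shows that $\Lambda$ has an exponential tail.

We now condition on the observations set aside, and write $\lesssim$ for inequality up to $C$ times a fixed power of $\Lambda$. With $\lambda=(2\Lambda)^\gamma$, the definition of $\hat h$ and (A.6) give

$$\hat h(t)\le\lambda\max\{\bar h(t),h_0\},\qquad \sup g_t\lesssim n\hat h(t)^{2\beta+1}. \tag{A.8}$$

The function $\hat h$ is nonincreasing with values in $[h_0,1]$. Hence $h_0\le u\le1$, with $\hat h(t)\ge u$ for $t<u$ and $\hat h(t)<t$ for $t>u$.

**Three bounds in terms of $\rho$.** Let $\eta(t)=\min\{\bar h(t),w(t)\}$. It equals $\bar h(t)$ for $t\le\tau$ and $w(t)$ for $t\ge\tau$. We claim that

$$\int_0^{\min\{u,\max(\tau,t_1)\}}\eta(t)^\beta dt\lesssim\rho, \tag{A.9}$$

$$\int_0^{t_1}\min\{t^{2\beta+1},G(t)/n\}\,dt\le C\rho^2,\qquad \min\{\Delta^2,\Delta/n\}\le\rho^2, \tag{A.10}$$

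$$\mathrm E[\min\{1,\epsilon^2/h_0^2\}I(|\epsilon|>\tau)]\le n\rho^2. \tag{A.11}$$

In the range of (A.9) we have $t\le\lambda\eta(t)$. For $t\le\tau$ this follows from $t\le\hat h(t)$ and (A.8), and for $\tau<t\le t_1$ from $t\le w(t)$. Thus $(t/\lambda,\eta(t),\eta(t)^\beta)$ is admissible, and $t\eta(t)^\beta\le\lambda\rho$. The function $t\eta(t)^\beta$ consists of at most three power functions, with exponents $1$, $1-q\beta/(2\beta+1)$ and $1-q$. On any interval, the integral against $dt/t$ of a power function with exponent $\alpha\ne0$ is at most its supremum divided by $|\alpha|$. This proves (A.9).

Taking $h=t$ in (A.2) gives $t\min\{t^{2\beta+1},G(t)/n\}\le\rho^2$ for $t\le t_1$. The exponents here are $2\beta+2$, $1$ and $1-q$, so the same argument proves the first part of (A.10). The second part is the case $t=t_1$.

These two integrals are the only places where the excluded values of $q$ matter. An exponent can vanish only within $[\sigma,1]$, and for $\sigma\le1$ this costs a factor of at most $C\log(e/\sigma)$ in either integral.

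Since $p\ge2$, the left side of (A.11) is at most

$$\min\{\sigma^p\tau^{-p},\ \sigma^p\tau^{2-p}h_0^{-2}\}=n^{-1}\min\{1,\tau^2/h_0^2\}.$$

The triple $(\min(\tau,h_0),h_0,h_0^\beta)$ is admissible, so $\rho\ge n^{-1}\min\{1,\tau/h_0\}$. This proves (A.11).

**Bias.** By (A.5) with $s=u$,

$$\mathrm E[Z^+]-D^+=\int_0^u\left\{\int K_{\hat h(t)}(x+t)g_t(x)\,dx-g_t(-t)\right\}dt.$$

Taylor's theorem and (A.6) bound the absolute value of the expression in braces by $C\min\{\hat h(t)^\beta,G(t)\}$, which is $\lesssim\eta(t)^\beta$ by (A.8). So by (A.9) the range $t<\min(u,t_1)$ contributes $\lesssim\rho$.

Suppose that $t_1<u$. For $t_1<t<u$ the inner integral is at most $Cm(t)/\hat h(t)\le C\Delta/u$ in absolute value. Also $\int_{t_1}^ug_t(-t)\,dt\le\Delta$ by (A.5). Thus this range contributes at most $C\Delta$. Moreover

$$t_1\le\hat h(t_1)\le\lambda\max\{(t_1^\beta/n)^{1/(2\beta+1)},h_0\},$$

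which implies $\Delta\lesssim1/n$. Then $\Delta\lesssim\rho$ by (A.10). In either case the bias is $\lesssim\rho$.

**Variance.** Write $Z^+=Z_1+Z_2+Z_3$, where $Z_1$ is the part of the integral with $t\le\tau$, $Z_2$ is the rest of the integral, and $Z_3$ is the indicator.

For $t<\min(u,\tau)$, (A.8) gives

$$\mathrm E[I(\epsilon>t)K_{\hat h(t)}(T+t)^2]\le C\sup g_t/\hat h(t)\lesssim n\hat h(t)^{2\beta}\lesssim n\eta(t)^{2\beta}.$$

By Minkowski's integral inequality and (A.9), $\mathrm E[Z_1^2]\lesssim n\rho^2$.

Since $\hat h(t)\ge u\ge h_0$ for $t<u$, we have $|Z_2|\le C\min\{1,|\epsilon|/h_0\}I(\epsilon>\tau)$. By (A.11), $\mathrm E[Z_2^2]\le Cn\rho^2$.

Finally, (A.5) gives

$$\mathrm E[Z_3^2]\le I(u<t_1)\int_u^{t_1}g_t(-t)\,dt+P(\epsilon>\max(u,t_1)).$$

For $t>u$, (A.6) and (A.8) give $\sup g_t\lesssim n\min\{t^{2\beta+1},G(t)/n\}$, so the integral is $\lesssim n\rho^2$ by (A.10). If $t_1\ge h_0$, then $\Delta\ge1/n$, and the last probability is at most $\Delta\le n\rho^2$ by (A.10). If $t_1<h_0$, then $\tau<h_0\le u$, and it is at most $n\rho^2$ by (A.11).

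The average $\overline{Z^+}$ has at least $n/2$ independent terms, so its conditional mean square error is $\lesssim\rho^2$. Taking expectations and using the moments of $\Lambda$ completes the proof. ∎

### Proof of Theorem 3

The bound (3.2) is trivial for $\sigma>1$. Otherwise $t_1=\sigma^{2/5}$ and $\Delta=\sigma^{6/5}$. Let $U$ be the uniform density on $[-t_1,t_1]$, so that

$$\mathrm E[U(T)\max(\epsilon,0)]=\int_0^\infty\!\!\int U(x)g_t(x)\,dx\,dt.$$

The range $t>t_1$ contributes at most $(2t_1)^{-1}\int_{t_1}^\infty\sigma^2t^{-2}dt=\Delta/2$. For $t\le t_1$, compare with $g_t(0)$, using the symmetry of $U$ and (A.7), to obtain

$$\left|\int U(x)g_t(x)\,dx-g_t(-t)\right|\le Ct_1^2+Ct(\sigma/t)^{2/3}.$$

The integral of the right side over $(0,t_1)$ is at most $C\Delta$. By (A.5) with $s=t_1$,

$$D^+=\mathrm E[U(T)\max(\epsilon,0)]+O(\Delta).$$

Likewise $D^-=\mathrm E[U(T)\max(-\epsilon,0)]+O(\Delta)$. Since $\mathrm E[U(T)\epsilon]=0$, (3.2) follows. Using either $\tilde F$ or $F_S(a)$ gives the upper bound.

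For the lower bound, change the construction in Theorem 1 in two ways. Give the nonzero residual an independent random sign, and replace $\phi(x/h)$ by $\phi(1+2x/h)$, which is supported on $[-h,0]$. Then $\mathrm E[\epsilon|X]=0$, and (B), (C) and (A.4) hold as before.

Negative residuals cannot cross $a$ from the region where $v_1\ne v_0$. Hence the lower bound in (A.3) still holds whenever $h=t$. In the three ranges of (1.2), use the admissible triples

$$(\sigma,\sigma,(n\sigma)^{-1/2}),\qquad (t_2,t_2,t_2^2),\qquad (t_1,t_1,t_1^2).$$

They give $(tb)^2=\sigma/n$, $\sigma^{24/19}n^{-18/19}$ and $\sigma^{12/5}$, respectively. ∎

### Proof of Theorem 4

Put $Q_i(x)=Q(a-\xi_i|x)$ and $m_i=\min\{1,\sigma^2/(a-\xi_i)^2\}$. One of $Q_i$ and $1-Q_i$ has integral at most $m_i$ over $[0,1]$. The arguments for (A.6) and (A.7) therefore give

$$Q_i(1-Q_i)\le Cm_i^{2/3},\qquad |Q_i'|\le Cm_i^{1/3}$$

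on that interval. Comparing sums with integrals,

$$n^{-1}\sum_im_i^{2/3}\le C(\sigma+1/n),\qquad n^{-1}\sum_im_i^{1/3}\le C(\sigma^{2/3}+1/n).$$

Given the covariates, the indicators in (4.1) are independent with means $Q_i(X_{(i)})$. Since $\sigma\ge1/n$, the conditional variance of $\hat F_{\rm con}$ is at most $C\sigma/n$.

Next, $\mathrm E[(X_{(i)}-\xi_i)^2]\le C/n$. By Minkowski's inequality, the conditional mean differs from $n^{-1}\sum_iQ_i(\xi_i)$ by at most $C\sigma^{2/3}n^{-1/2}$ in root mean square.

That sum is the midpoint rule for $F_Y(a)=\int_0^1Q(a-x|x)\,dx$. The function $Q(a-x|x)-Lx$ is nonincreasing, so the integrand has total variation at most $1+2L$, and the rule has error at most $(1+2L)/n$. Together these bounds give a mean square error of at most

$$C(\sigma/n+\sigma^{4/3}/n+n^{-2})\le 3C\sigma/n.$$

For the lower bound, let $\epsilon=\pm\sigma$ with equal probabilities, independently of $X$. The indicators in (4.1) are then independent, and at least $\lfloor n\sigma\rfloor\ge n\sigma/2$ of them have variance $1/4$. Hence $\mathrm{Var}(\hat F_{\rm con})\ge\sigma/(8n)$. ∎

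## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023) "Prediction-Powered Inference," *Science* **382**, 669-674.

Blanchet, J., Chen, H., Lu, Y., and Ying, L. (2023) "When can Regression-Adjusted Control Variates Help? Rare Events, Sobolev Embedding and Minimax Optimality," arXiv:2305.16527.

Chambers, R. L. and Dunstan, R. (1986) "Estimating Distribution Functions from Survey Data," *Biometrika* **73**, 597-604.

David, H. A. (1973) "Concomitants of Order Statistics," *Bulletin of the International Statistical Institute* **45**, 295-300.

Do, K. and Hall, P. (1992) "Distribution Estimation using Concomitants of Order Statistics, with Application to Monte Carlo Simulation for the Bootstrap," *Journal of the Royal Statistical Society, Series B* **54**, 595-607.

Efron, B. (1990) "More Efficient Bootstrap Computations," *Journal of the American Statistical Association* **85**, 79-89.

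Giles, M. B., Nagapetyan, T., and Ritter, K. (2015) "Multilevel Monte Carlo Approximation of Distribution Functions and Densities," *SIAM/ASA Journal on Uncertainty Quantification* **3**, 267-295.

Hesterberg, T. (undated) "Multivariate Extensions of Nonlinear Control Variates and Concomitants of Order Statistics."

Hesterberg, T. C. and Nelson, B. L. (1998) "Control Variates for Probability and Quantile Estimation," *Management Science* **44**, 1295-1312.

Mou, W., Wainwright, M. J., and Bartlett, P. L. (2022) "Off-Policy Estimation of Linear Functionals: Non-Asymptotic Theory for Semi-Parametric Efficiency," arXiv:2209.13075.

Patschkowski, T. and Rohde, A. (2016) "Adaptation to Lowest Density Regions with Application to Support Recovery," *Annals of Statistics* **44**, 255-287.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*, Springer, New York.

Wellner, J. A. (1978) "Limit Theorems for the Ratio of the Empirical Distribution Function to the True Distribution Function," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **45**, 73-88.
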